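# A direct analysis of the greedy heuristic for intersections of matroids

Claude

*Autonomous unpublished manuscript*

Korte and Hausmann showed that an intersection of $k$ matroids on a finite set has rank quotient at least $1/k$, and hence that for nonnegative weights the greedy heuristic attains at least $1/k$ of the optimal value. We prove the greedy bound directly from the definition of a matroid. The ground set is covered by $k$ classes, according to which matroid rejected each element, and within each class the greedy solution dominates an optimal solution term by term. The bound on the rank quotient is a special case, and we also give it a separate three-sentence proof. The simplification concerns mainly the weighted bound, since the separate proof is the known span argument with the spans removed.

## 1. Introduction

The greedy heuristic is exact on a matroid (Rado [10], Gale [4], Edmonds [2]). On an intersection of $k$ matroids it loses at most a factor $k$. This is the main theorem of Korte and Hausmann [8]; see also Jenkyns [7]. Our aim is to prove it by adding a single covering step to the usual proof for one matroid.

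An *independence system* $(E,\mathcal F)$ consists of a finite set $E$ and a nonempty family $\mathcal F$ of subsets of $E$, called *independent*, which is closed under taking subsets. For $S\subseteq E$, let $\operatorname{lr}(S)$ and $\operatorname{ur}(S)$ be the smallest and the largest size of a maximal independent subset of $S$. The *rank quotient* is $\min_{S\subseteq E}\operatorname{lr}(S)/\operatorname{ur}(S)$, with $0/0$ read as $1$.

As in [8], the system is a *matroid* if $\operatorname{lr}(S)=\operatorname{ur}(S)$ for all $S$. Every independent subset of $S$ extends to a maximal one, so in a matroid

$$A \text{ maximal independent in } S,\quad B\subseteq S \text{ independent}\quad\Longrightarrow\quad |B|\le |A|. \tag{1}$$

Nothing else about matroids will be used.

Let $c:E\to\mathbf R_{\ge0}$ be a weight function, and put $c(F)=\sum_{e\in F}c(e)$. The *greedy heuristic* examines the elements in order of nonincreasing weight, with ties broken arbitrarily:

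```
begin G := ∅;
    for each e in E, in this order, do
        if G ∪ {e} ∈ 𝓕 then G := G ∪ {e};
end.
```

The final set $G$ is a *greedy solution*.

The earlier proofs known to us have two stages. The first establishes an unweighted property of the intersection, and the second transfers it to weights.

- Korte and Hausmann [8] bound the rank quotient by constructing $2k$ auxiliary independent sets and counting twice. They pass to weights by summation by parts. Hausmann, Korte and Jenkyns [5] obtain the first stage by counting circuits instead.
- The shortest first stage we know is the *span argument*, found in Fisher, Nemhauser and Wolsey [3]. The $k$ spans of a maximal independent subset $A$ of $S$ cover $S$, and each has rank $|A|$ in its own matroid. One applies this to every initial segment of the order. The resulting inequalities are then combined by summation by parts, or by grouping the optimal solution into blocks of $k$ as in Calinescu, Chekuri, Pál and Vondrák [1].
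- Mestre [9] first proves an exchange property, $k$-extendibility. He then follows the heuristic by induction, modifying an optimal solution at each step.

The proof in Section 2 has one stage. The span argument adds over the $k$ matroids before weights are considered, which leaves a system of counting inequalities to be converted into a weighted one. We add over the matroids last. Within one matroid the comparison is one element against one element, so no conversion is needed. The proof uses no spans, circuits, exchanges or summation by parts, and it does not assume the theorem for $k=1$.

This is the simplification we claim. For the rank quotient taken alone, the proof in Section 3 is simpler than that of [8], but it improves on the span argument only by dispensing with the closure operator. We have not found a simpler idea for that statement. Section 3 ends with remarks on sharpness and on matchoids.

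## 2. The greedy bound for an intersection of matroids

**Theorem 2.1.** *Let $(E,\mathcal F^i)$, $1\le i\le k$, be matroids on a finite set, let $\mathcal F=\bigcap_{i=1}^k\mathcal F^i$, and let $c:E\to\mathbf R_{\ge0}$. Then every greedy solution $G$ and every $F\in\mathcal F$ satisfy*

$$c(F)\le k\,c(G).$$

**Proof.** Say that matroid $i$ *rejects* $e$ if, when $e$ is examined, the current set together with $e$ is not in $\mathcal F^i$. Let $R^i$ consist of $G$ and the elements that matroid $i$ rejects. The sets $R^1,\dots,R^k$ cover $E$ and $c\ge0$, so it suffices to show that $c(F\cap R^i)\le c(G)$ for each $i$.

List $F\cap R^i$ as $f_1,f_2,\dots$ and $G$ as $g_1,g_2,\dots$, both in order of examination. Let $A$ be the current set just after $f_j$ has been examined. Each of $f_1,\dots,f_j$ either lies in $A$ or was rejected by matroid $i$ when the current set was a subset of $A$. Hence $A$ is a maximal $\mathcal F^i$-independent subset of $A\cup\{f_1,\dots,f_j\}$. Since $\{f_1,\dots,f_j\}\in\mathcal F^i$, (1) gives $j\le|A|$. Thus $g_j$ exists and was examined no later than $f_j$, so $c(f_j)\le c(g_j)$. Summing over $j$ gives $c(F\cap R^i)\le c(G)$. ∎

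## 3. The rank quotient for an intersection of matroids

We now obtain the main theorem of [8] in the form in which it is stated there, as Theorem 3.2.

**Theorem 3.1.** *Let $(E,\mathcal F^i)$, $1\le i\le k$, be matroids on a finite set, and let $\mathcal F=\bigcap_{i=1}^k\mathcal F^i$. Then $(E,\mathcal F)$ satisfies*

$$\min_{S\subseteq E}\frac{\operatorname{lr}(S)}{\operatorname{ur}(S)}\ge\frac1k .$$

**Proof.** Let $A$ and $B$ be maximal independent subsets of $S$. Give weight $1$ to the elements of $S$ and weight $0$ to the others, and examine $A$ first. The heuristic accepts all of $A$ and, by maximality, nothing else in $S$. Theorem 2.1 therefore reads $|B|\le k|A|$. ∎

If only Theorem 3.1 is wanted, the order of examination can be dropped from the argument altogether.

**Second proof.** For $A$ and $B$ as above, let

$$B^i=\{e\in B:\ e\in A \ \text{ or }\ A\cup\{e\}\notin\mathcal F^i\}.$$

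These $k$ sets cover $B$, because $A$ is maximal in $S$. Moreover $A$ is a maximal $\mathcal F^i$-independent subset of $A\cup B^i$, so $|B^i|\le|A|$ by (1), and hence $|B|\le k|A|$. ∎

**Remark 3.2.** The constant in both theorems is best possible for every $k$, by an example from [8]. Take $E=\{v,v_1,\dots,v_k\}$, and let $\mathcal F^i$ be the matroid of all sets not containing $\{v,v_i\}$. Both $\{v\}$ and $\{v_1,\dots,v_k\}$ are maximal in $\mathcal F$. With unit weights and $v$ examined first, the greedy solution is $\{v\}$.

**Remark 3.3.** The proof of Theorem 2.1 also gives the known bound for matchoids, the structures studied by Jenkyns [6]. Here any number of matroids $(E^i,\mathcal F^i)$ are given on subsets of $E$, and each element lies in at least one and at most $k$ of the sets $E^i$. A set $F$ is independent if $F\cap E^i\in\mathcal F^i$ for all $i$.

Let $R^i$ consist of $G\cap E^i$ and the elements of $E^i$ that matroid $i$ rejects. These sets cover $E$. The second paragraph of the proof, with $G\cap E^i$ and $A\cap E^i$ in place of $G$ and $A$, gives $c(F\cap R^i)\le c(G\cap E^i)$. Hence

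$$c(F)\le\sum_i c(G\cap E^i)\le k\,c(G).$$

Placing a uniform matroid of rank one on the edges at each vertex of a loopless graph, we recover the bound $1/2$ for matchings.

## Acknowledgement

The results above are all known, and so are the two ingredients of the proof. Covering the ground set by the elements that each matroid blocks is the idea of the span argument [3]. The term-by-term comparison is the classical one for a single matroid [2, 4, 10]. The zero-one weights in the first proof of Theorem 3.1 are those of the corollary to Theorem 1.1 in [8]. Our contribution is to carry out the comparison separately in each class. We have not seen the proof in this form, though it is short enough that it may be folklore. The accounts of the proofs in [1, 3, 5, 9] are from memory.

## References

[1] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011) 1740–1766.

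[2] J. Edmonds, Matroids and the greedy algorithm, Math. Programming 1 (1971) 127–136.

[3] M.L. Fisher, G.L. Nemhauser and L.A. Wolsey, An analysis of approximations for maximizing submodular set functions II, Math. Programming Study 8 (1978) 73–87.

[4] D. Gale, Optimal assignments in an ordered set: an application of matroid theory, J. Combinatorial Theory 4 (1968) 176–180.

[5] D. Hausmann, B. Korte and T.A. Jenkyns, Worst case analysis of greedy type algorithms for independence systems, Math. Programming Study 12 (1980) 120–131.

[6] T.A. Jenkyns, Matchoids: a generalization of matchings and matroids, Ph.D. Thesis, University of Waterloo (1974).

[7] T.A. Jenkyns, The efficacy of the "greedy" algorithm, Proc. 7th Southeastern Conf. on Combinatorics, Graph Theory and Computing (1976) 341–350.

[8] B. Korte and D. Hausmann, An analysis of the greedy heuristic for independence systems, Ann. Discrete Math. 2 (1978) 65–74.

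[9] J. Mestre, Greedy in approximation algorithms, in: Algorithms – ESA 2006, Lecture Notes in Computer Science 4168 (Springer, Berlin, 2006) 528–539.

[10] R. Rado, Note on independence functions, Proc. London Math. Soc. (3) 7 (1957) 300–320.
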